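\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\G{{\cal G}}
\def\eps{\varepsilon}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{\bf An Approximation Scheme for\\ Robust Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust integer programming with a given Graver basis is NP-hard for a list of
two costs. We show that it has a deterministic polynomial time approximation
scheme for every fixed number of nonnegative costs, with no further assumption
on the matrix. We give applications to multicommodity flows, transportation,
robust profits, regret, and $0/1$ polytopes with few edge directions.
\end{abstract}

\section{Introduction}

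In robust discrete optimization a decision is taken before its cost is known,
and is judged by the worst outcome, see \cite{KY}. Here the decisions are the
feasible points of an integer program. Writing
$[l,u]:=\{x\in\Z^n:l\leq x\leq u\}$ for the {\em box} with bounds
$l,u\in\Z^n$, let
$$X:=\{x\in[l,u]\,:\,Ax=b\},\qquad
P:=\{x\in\R^n\,:\,Ax=b,\ l\leq x\leq u\},$$
where $A\in\Z^{m\times n}$ and $b\in\Z^m$. For a finite set $C\subset\Z^n$ of
possible costs, the {\em robust integer programming problem} is
$$v\ :=\ \min_{x\in X}\max_{c\in C}cx\ .$$
As in Onn \cite{Rob}, the input includes the {\em Graver basis} $\G(A)$, whose
definition is recalled in Section 2. All numbers are encoded in binary, and we
put $N:=|\G(A)|+2$. We assume $X\neq\emptyset$, which can be tested in
polynomial time.

The main theorem of \cite{Rob} says that this problem is polynomial time
solvable when $C$ is a box and NP-hard when $C$ is a list $\{c^1,\dots,c^k\}$,
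and that the two answers are exchanged for $\max_C\min_X$. Thus it provides no
algorithm for the basic case of minimizing the worst of a few scenarios. For
nonnegative data, minimizing $\sum_jc^jx$ gives the standard ratio $k$, see
\cite{ABV}, and we know of no better ratio in this generality. We show that the
ratio can be made arbitrarily close to $1$. Moreover, a box of costs can be
added to the list, and on the box nothing is lost.

\begin{theorem}\label{Main}
Let $C$ be the union of a list $\{c^1,\dots,c^k\}\subset\Z^n$, $k\geq1$, and a
possibly empty box $D=[d,e]$, and let $\lambda_j:=\min\{c^jx:x\in P\}$. There is
a deterministic algorithm that, given $A,\G(A),b,l,u,C$ and a rational
$0<\eps\leq1$, finds $x\in X$ with
$$c^jx\ \leq\ v+\eps(v-\lambda_j)\quad (j=1,\dots,k),\qquad\quad
cx\ \leq\ v\quad (c\in D),$$
in time $N^{O(k/\eps)}$ times a fixed polynomial in the input length.

In particular, if all $\lambda_j\geq0$, as when $l\geq0$ and all $c^j\geq0$,
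then $\max_{c\in C}cx\leq(1+\eps)v$, and for each fixed $k$ the algorithm is a
polynomial time approximation scheme (PTAS).
\end{theorem}

For $l\geq0$ and $C\subset\Z^n_+$ the classification now reads as follows, unless
P$=$NP.
\begin{center}
\begin{tabular}{|c|ccc|}
\hline
 & list, fixed $k\geq2$ & list, variable $k$ & box\\
\hline
$\min_X\max_C$ & {\bf PTAS}, NP-hard & no constant ratio & polynomial\\
$\max_C\min_X$ & polynomial & polynomial & polynomial\\
\hline
\end{tabular}
\end{center}
The new entry is the PTAS. The polynomial entries are from \cite{Rob}, except the
bottom right one, where $c=e$ is optimal since $x\geq0$. For variable $k$,
no constant ratio is attainable for choosing a prescribed number of items
\cite{KKZ}; this is the case $A=(1,\dots,1)$, with $|\G(A)|=n(n-1)$.
Hardness for $k=2$ follows from a variant of the reduction in \cite{Rob}. Take
$A=(I_n\ I_n)$, which has $2n$ Graver elements, with $b$ all ones and bounds
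$0,1$. For $a\in\Z^n_+$ and costs $(a,0),(0,a)$ we have $v=\frac12\sum_ia_i$
exactly when the $a_i$ can be split into two parts of equal sum. With costs
$\pm(a,-a)$ instead, $v\geq0$, and $v=0$ exactly when such a split exists. So
no ratio is attainable if the hypothesis $\lambda_j\geq0$ is simply dropped.

The closest earlier results concern special feasible sets. Grandoni, Ravi,
Singh and Zenklusen \cite{GRSZ} give schemes with slightly violated budgets for
spanning trees, matroid bases and bipartite matchings, by guessing the expensive
elements of a solution and rounding a linear program. Papadimitriou and
Yannakakis \cite{PY} obtain fully polynomial schemes when the exact-cost
problem has a pseudo-polynomial algorithm; we know of no such algorithm that
works from $\G(A)$ alone. Brinkop, Chen, Chen, Jansen and Zhang \cite{BCCJZ} give
schemes for programs with few rows and for $n$-fold programs, allowing the
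equations to be slightly violated. In Theorem \ref{Main} the matrix is
arbitrary and $Ax=b$ holds exactly.

We keep the outline of guessing and then rounding. The difficulty is that a
Graver element may be expensive although each of its many coordinates is cheap,
and then guessing expensive variables achieves nothing. Our main tool, Lemma
\ref{Cover}, covers all good solutions by polynomially many boxes, each too
narrow to accommodate any expensive Graver element.

Section 2 proves this lemma, a rounding lemma, and Theorem \ref{Main}.
Section 3 contains the applications. Among them is a PTAS for profits, which
does not follow by changing signs.

\section{Proof}

For $x,y\in\R^n$ write $x\sqsubseteq y$ if each $x_i$ lies between $0$ and $y_i$.
The {\em Graver basis} $\G(A)$ consists of those nonzero integer solutions of
$Ax=0$ which are minimal under $\sqsubseteq$. A function $f:\Z^n\to\Z$ is
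{\em separable convex} if $f(x)=\sum_if_i(x_i)$ with each $f_i$ convex. Such
functions are given by evaluation oracles, and the bit length of a bound on $|f|$
over $[l,u]$ counts towards the input length. We use four known results.

\begin{itemize}
\item[(F1)] Given $A,\G(A),b$, a box $B$ and a separable convex $f$, one can in
polynomial time minimize $f$ over $\{x\in B:Ax=b\}$ or find that this set is empty
\cite{HOW}, \cite[Theorem 3.12]{Onn}.

\item[(F2)] Suppose the constraints of a rational linear program have polynomial
encoding length, and that given a point, a violated constraint can be found in
polynomial time if there is one. Then in polynomial time one can decide whether
the program has a finite optimum and, if so, find an optimal solution of its
dual with polynomially many nonzero entries \cite[6.4.9 and 6.5.15]{GLS}.

\item[(F3)] Given rational vectors $a^1,\dots,a^r$ with $\|a^i\|_1\leq\rho$, one
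can find in polynomial time signs $\eta_i=\pm1$ with
$\|\sum_i\eta_ia^i\|_\infty\leq2\rho$ (Beck and Fiala \cite{BF}).

\item[(F4)] For every $p$ there is an explicit $8$-regular multigraph $\Gamma_p$
on $(\Z/p\Z)^2$ such that a random walk with $t$ vertices and uniform start
misses any given set of density at least $\gamma$ with probability at most
$(1-\gamma/10)^t$. Indeed, the nontrivial normalized eigenvalues of the
Margulis--Gabber--Galil graph have absolute value at most $5\sqrt2/8<0.9$
\cite[Theorem 8.2]{HLW}, and the hitting property of expander walks
\cite{AKS}, \cite[Theorem 4.17]{Vad} applies.
\end{itemize}

We say that $g\in\Z^n$ {\em fits} in a nonempty box $[l',u']$ if
$|g_i|\leq u'_i-l'_i$ for all $i$. A {\em corner} of $[l,u]$ is a point $z$ with
$z_i\in\{l_i,u_i\}$ for all $i$. For $w\in\Q^n_+$ let $\|x\|_w:=\sum_iw_i|x_i|$.

The following covering lemma starts from the sampling idea behind $\eps$-nets
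\cite{HW}. It is made deterministic by pairwise independence and expander walks,
a combination used for hitting sets in \cite{LLSZ}.

\begin{lemma}\label{Cover}
Given a box $[l,u]$ with a corner $z$, a set $G\subset\Z^n$ of at most $N$
vectors, where $N\geq2$, weights $w\in\Q^n_+$ and a rational $0<\delta\leq1$, one
can list nonempty boxes $B\subseteq[l,u]$, in time $N^{O(1/\delta)}$ times a
fixed polynomial in the input length, such that:
\begin{itemize}
\item[(a)] if $g\in G$ fits in a listed box then $\|g\|_w\leq\delta$;
\item[(b)] every $x\in[l,u]$ with $\|x-z\|_w\leq1$ lies in a listed box.
\end{itemize}
\end{lemma}

\begin{proof}
By reflecting and translating coordinates we may assume $z=l=0$. Call $g\in G$
{\em heavy} if $\|g\|_w>\delta$. The {\em profile} of a heavy $g$ is the vector
$h$ with $h_i:=\delta w_i|g_i|/\|g\|_w$. It satisfies $\sum_ih_i=\delta$ and
$h_i\leq w_i|g_i|$. Let $H$ be the set of profiles. For a coordinate $i$, a width
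$s>0$ and an integer $q\geq0$ define the slab
$$S(i,s,q)\ :=\ \{x\in\Z^n\,:\,qs\leq w_ix_i<(q+1)s\}\ .$$
The values of $w_ix_i$ on this slab differ by less than $s$. Therefore
\begin{equation}\label{Kill}
\text{if $g$ has profile $h$ and $s\leq h_i$, then $g$ fits in no box inside
$S(i,s,q)$.}
\end{equation}

\noindent{\em The widths.}
Take a prime $p$ with $64n/\delta\leq p\leq2\lceil64n/\delta\rceil$. For a
{\em seed} $\sigma=(\sigma_1,\sigma_2)\in(\Z/p\Z)^2$ and $i=1,\dots,n$, let
$s_i(\sigma):=8r/p$, where $r\in\{1,\dots,p\}$ is congruent to
$\sigma_1i+\sigma_2$ modulo $p$. As $p>n$, for a uniform seed the $s_i$ are
pairwise independent and uniform on $\{8/p,16/p,\dots,8\}$. So for
$0\leq\theta\leq\theta'\leq8$,
\begin{equation}\label{Prob}
\Pr(s_i\leq\theta)\ \leq\ \frac\theta8\ ,\qquad
\Pr(\theta<s_i\leq\theta')\ \geq\ \frac{\theta'-\theta}8-\frac1p\ .
\end{equation}

\noindent{\em The list.}
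Put $t:=\lceil640/\delta\rceil\lceil\log_2(2N)\rceil$. Let $\len(q)$ be the number
of binary digits of $q$, with $\len(0):=0$. A {\em record} consists of:
\begin{itemize}
\item a subset of $H$ of size at most $2/\delta$, whose coordinatewise maximum
we denote by $y$ (with $y:=0$ for the empty subset);
\item a walk $\sigma^1,\dots,\sigma^t$ in $\Gamma_p$ and a set
$T\subseteq\{1,\dots,t\}$;
\item integers $q_1,\dots,q_t\geq0$ with $\sum_\tau\len(q_\tau)\leq t$.
\end{itemize}
The box of the record is the intersection of $[0,u]$ with the following slabs,
one for each $\tau\in T$ and each coordinate $i$:
\begin{equation}\label{Slabs}
S(i,s_i(\sigma^\tau),q_\tau)\ \text{ if }s_i(\sigma^\tau)\leq y_i\ ,\qquad
S(i,s_i(\sigma^\tau),0)\ \text{ if }s_i(\sigma^\tau)>y_i\ .
\end{equation}
We enumerate all records, and list those boxes which are nonempty and in which no
heavy vector fits. So (a) holds by construction.

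There are $\binom{2t}t\leq4^t$ choices for the lengths of the $q_\tau$, and at
most $2^t$ choices for their digits. Hence the number of records is at most
$$(N+1)^{2/\delta}\cdot p^28^t\cdot2^t\cdot8^t\ =\ n^2N^{O(1/\delta)}\ .$$
Each is processed in time polynomial in the input length and $1/\delta$, which
gives the running time. To prove (b), fix $x\in[0,u]$ with $\|x\|_w\leq1$ and put
$\xi_i:=w_ix_i$, so that $\sum_i\xi_i\leq1$. We exhibit a record whose box
contains $x$ and is listed.

\medskip\noindent{\em Choosing $y$.}
Write $a^+:=\max\{a,0\}$. Start with $y=0$. As long as some $h\in H$ satisfies
$$\sum_i\big(\min\{h_i,\xi_i\}-y_i\big)^+\ >\ \delta/2\ ,$$
replace $y$ by the coordinatewise maximum of $y$ and $h$. The left side is
exactly the resulting increase of $\sum_i\min\{y_i,\xi_i\}$, a quantity which
never exceeds $1$. So the process stops after at most $2/\delta$ steps, and the
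final $y$ satisfies $\sum_iy_i\leq2$. For $h\in H$ define the sets of reals
$$R_i(h)\ :=\ \{s\,:\,0<s\leq h_i,\ \text{ and }\ s\leq y_i\text{ or }s>\xi_i\}\ .$$
Each $R_i(h)$ is a union of at most two disjoint half-open intervals in $(0,1]$,
of total length $h_i-(\min\{h_i,\xi_i\}-y_i)^+$. By the stopping rule, for every
$h\in H$ these lengths sum over $i$ to at least $\delta/2$.

\medskip\noindent{\em Choosing the walk.}
Call a seed {\em good for $h$, with witness $i$}, if
$$s_i\in R_i(h)\qquad\text{and}\qquad
s_j>\max\{\xi_j,y_j,h_j\}\ \text{ for all }j\neq i\ .$$
For a given $h$ the witness is unique, since $s_i\leq h_i$. By pairwise
independence and \eqref{Prob}, conditioned on any value of $s_i$ the second
requirement fails with probability at most
$\frac18\sum_j(\xi_j+y_j+h_j)\leq\frac12$. So the density of the seeds good
for $h$ is at least
$$\frac12\sum_i\Pr\big(s_i\in R_i(h)\big)\ \geq\
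\frac12\Big(\frac\delta{16}-\frac{2n}p\Big)\ \geq\ \frac\delta{64}\ .$$
Now take a random walk $\sigma^1,\dots,\sigma^t$ with uniform start. By (F4), the
probability that for some $h\in H$ it contains no good seed is at most
$N\exp(-\delta t/640)\leq\frac12$.

Next let $Q(\sigma):=\sum_i\len\lfloor\xi_i/s_i(\sigma)\rfloor$. The $i$th term
counts the integers $r\geq0$ with $s_i\leq2^{-r}\xi_i$. So by \eqref{Prob} the
mean of $Q$ is at most $\sum_i\sum_{r\geq0}2^{-r}\xi_i/8\leq\frac14$. Each
$\sigma^\tau$ is uniform, so by Markov's inequality $\sum_\tau Q(\sigma^\tau)>t$
has probability at most $\frac14$. We can therefore fix a walk which contains a
good seed for every $h\in H$ and has $\sum_\tau Q(\sigma^\tau)\leq t$.

\medskip\noindent{\em Completing the record.}
Let $T$ be the set of $\tau$ for which $\sigma^\tau$ is good for some $h\in H$.
For $\tau\in T$ choose one such $h$, with witness $i$, and put
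$q_\tau:=\lfloor\xi_i/s_i(\sigma^\tau)\rfloor$. For $\tau\notin T$ put
$q_\tau:=0$. As $\len(q_\tau)\leq Q(\sigma^\tau)$, this is a record.

Let $\tau\in T$, with chosen $h$ and witness $i$, and abbreviate
$s_j=s_j(\sigma^\tau)$. For $j\neq i$ we have $s_j>y_j$ and $s_j>\xi_j$, so the
slab in \eqref{Slabs} is $S(j,s_j,0)$ and contains $x$. If $s_i\leq y_i$ then
$x\in S(i,s_i,q_\tau)$ by the choice of $q_\tau$. If $s_i>y_i$ then
$s_i\in R_i(h)$ forces $s_i>\xi_i$, and $x\in S(i,s_i,0)$. So the box of the
record contains $x$. Finally, for every $h\in H$ there are $\tau\in T$ and $i$
with $s_i(\sigma^\tau)\leq h_i$. By \eqref{Kill} no heavy vector fits in the box,
and so it is listed.
\end{proof}

Within each box we round a convex combination of feasible points. The
digit-by-digit method is that of Lov\'asz, Spencer and Vesztergombi \cite{LSV};
see \cite{BDGL} for a version for convex combinations. The Graver basis supplies
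the feasible approximate midpoints that we need.

\begin{lemma}\label{Round}
Let $B\subseteq[l,u]$ be a box, $f$ a separable convex function,
$W\in\Q^{k\times n}$, and $\rho>0$ a rational such that $\|Wg\|_1\leq\rho$ for every
$g\in\G(A)$ that fits in $B$. Given these, $\G(A)$, and a rational convex
combination $\bar x=\sum_{a=1}^r\alpha_ax^a$ of points $x^a\in X\cap B$, one can
find in polynomial time $x\in X\cap B$ with
$$f(x)\ \leq\ \sum_a\alpha_af(x^a)\ ,\qquad\|W(x-\bar x)\|_\infty\ \leq\ 3\rho\ .$$
\end{lemma}

\begin{proof}
We first show how to {\em halve} a list $y^1,z^1,\dots,y^q,z^q$ of points of
$X\cap B$, that is, to find $o^1,\dots,o^q\in X\cap B$ with
\begin{equation}\label{Half}
2\sum_af(o^a)\leq\sum_a\big(f(y^a)+f(z^a)\big),\qquad
\Big\|W\sum_a(2o^a-y^a-z^a)\Big\|_\infty\leq2\rho\ .
\end{equation}
Write $z^a-y^a=\sum_{g\in\G(A)}\mu_{a,g}\,g$ with integers $\mu_{a,g}\geq0$, where
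$g\sqsubseteq z^a-y^a$ whenever $\mu_{a,g}>0$. This is done greedily: while the
remainder is nonzero, choose a Graver element below it in the order
$\sqsubseteq$, and subtract the largest multiple which is still below it. No
element is chosen twice, and every chosen element fits in $B$.

Put $\eta_{a,g}:=0$ when $\mu_{a,g}$ is even. For the remaining pairs $(a,g)$ use
(F3) to choose $\eta_{a,g}=\pm1$ so that
$\|\sum_{a,g}\eta_{a,g}Wg\|_\infty\leq2\rho$. Define
$$o^a_\pm\ :=\ y^a+\sum_g\frac{\mu_{a,g}\pm\eta_{a,g}}2\,g\ .$$
The coefficient of $g$ is an integer between $0$ and $\mu_{a,g}$. So $o^a_\pm$ lies
coordinatewise between $y^a$ and $z^a$, and belongs to $X\cap B$. Since
$o^a_++o^a_-=y^a+z^a$, convexity in each coordinate gives
$f(o^a_+)+f(o^a_-)\leq f(y^a)+f(z^a)$. Hence one of the lists $(o^a_+)_a$ and
$(o^a_-)_a$ satisfies the first inequality of \eqref{Half}. Both satisfy the
second, because $2o^a_\pm-y^a-z^a=\pm\sum_g\eta_{a,g}g$.

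Now order the $x^a$ so that $f(x^1)$ is least, and take the least integer $L\geq1$
with $r2^{-L}\max_a\|W(x^a-x^1)\|_\infty\leq\rho$. Round $\alpha_2,\dots,\alpha_r$
down to multiples of $2^{-L}$ and add the removed weight to $\alpha_1$. This does not
increase the weighted mean of $f$, and moves the weighted mean of $Wx$ by at most
$\rho$ in the maximum norm.

For $s=0,\dots,L$ let $Y_s$ be the list of those $x^a$ whose new coefficient has
binary digit $1$ at $2^{-s}$. Give each member of $Y_s$ weight $2^{-s}$, so that the
total weight is $1$. For $s=L,\dots,1$ in turn, halve $Y_s$, append the result to
$Y_{s-1}$, and empty $Y_s$. This preserves the total weight. When $Y_s$ is reached
all lists of larger index are empty, so $|Y_s|$ is indeed even, and by induction
$|Y_s|\leq2r$. By \eqref{Half}, step $s$ does not increase the weighted mean of $f$,
and moves that of $Wx$ by at most $2^{-s}\cdot2\rho$. At the end $Y_0$ consists of
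a single point $x$, and the total error is at most $\rho+2\rho$.
\end{proof}

Together the two lemmas handle $k$ two-sided side constraints, with no loss in a
separable convex objective.

\begin{theorem}\label{Budget}
Let $A,\G(A),b,l,u,c^j,\lambda_j,\eps$ be as in Theorem \ref{Main}. Given also a
separable convex $f$ and integers $\beta^-_j,\beta^+_j$, let
$$X_\beta\ :=\ \{x\in X\,:\,\beta^-_j\leq c^jx\leq\beta^+_j,\ \ j=1,\dots,k\}\ .$$
Within the time bound of Theorem \ref{Main} one can either conclude that
$X_\beta=\emptyset$, or find $x\in X$ such that $f(x)\leq f(x^*)$ for all
$x^*\in X_\beta$ and
\begin{equation}\label{Near}
\beta^-_j-\eps(\beta^+_j-\lambda_j)\ \leq\ c^jx\ \leq\
\beta^+_j+\eps(\beta^+_j-\lambda_j)\ ,\qquad j=1,\dots,k\ .
\end{equation}
\end{theorem}

\begin{proof}
By linear programming duality we can compute $\lambda_j$ and multipliers
$\zeta^j\in\Q^m$ such that the reduced costs $\bar c^j:=c^j-\zeta^jA$ satisfy
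$\lambda_j=\zeta^jb+\sum_i\min\{\bar c^j_il_i,\bar c^j_iu_i\}$. The affine functions
$$\varphi_{j,i}(\theta)\ :=\ \bar c^j_i\theta-\min\{\bar c^j_il_i,\bar c^j_iu_i\}$$
are nonnegative for $l_i\leq\theta\leq u_i$, and
$\sum_i\varphi_{j,i}(x_i)=c^jx-\lambda_j$ for $x\in X$. If some
$\beta^+_j<\lambda_j$ we report $X_\beta=\emptyset$. Otherwise put
$$\gamma_j:=\max\Big\{\beta^+_j-\lambda_j,\frac12\Big\},\qquad
w_i:=\frac1{2k}\sum_j\frac{|\bar c^j_i|}{\gamma_j},\qquad
F_i:=\sum_j\frac{\varphi_{j,i}}{\gamma_j},$$
and let $z_i\in\{l_i,u_i\}$ minimize the affine function $F_i$ between $l_i$ and
$u_i$. For every $x\in X_\beta$,
$$2k\|x-z\|_w=\sum_{i,j}\frac{|\varphi_{j,i}(x_i)-\varphi_{j,i}(z_i)|}{\gamma_j}
\leq\sum_i\big(F_i(x_i)+F_i(z_i)\big)
\leq2\sum_j\frac{c^jx-\lambda_j}{\gamma_j}\leq2k\ .$$
So the boxes listed by Lemma \ref{Cover} for $G:=\G(A)$ and $\delta:=\eps/(6k)$
cover $X_\beta$. Let $W$ be the matrix with rows $c^j/\gamma_j$. If $g\in\G(A)$ fits
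in a listed box then, as $c^jg=\bar c^jg$,
$$\|Wg\|_1\ \leq\ 2k\|g\|_w\ \leq\ \eps/3\ .$$

By (F1) we can discard the boxes that miss $X$. For each remaining box $B$ consider
the linear program, with a variable $\alpha_x$ for each $x\in X\cap B$,
\begin{equation}\label{LP}
\min\Big\{\sum_x\alpha_xf(x)\,:\,\alpha\geq0,\ \sum_x\alpha_x=1,\
\beta^-_j\leq\sum_x\alpha_xc^jx\leq\beta^+_j\ \text{ for all }j\Big\}\ .
\end{equation}
Its dual maximizes $\pi_0+\sum_j(\pi^-_j\beta^-_j-\pi^+_j\beta^+_j)$ subject to
$\pi^\pm_j\geq0$ and
$$\pi_0\ \leq\ f(x)+\sum_j(\pi^+_j-\pi^-_j)c^jx\qquad\text{for all }x\in X\cap B\ .$$
The right side is separable convex in $x$, so after clearing denominators (F1)
finds a violated constraint if there is one. The dual is feasible. Hence by (F2), in
polynomial time we either learn that \eqref{LP} is infeasible or obtain an optimal
solution with polynomially many nonzero entries.

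In the latter case apply Lemma \ref{Round} with $\rho:=\eps/3$. We get $x^B\in X$
such that $f(x^B)$ is at most the value of \eqref{LP} and
$\beta^-_j-\eps\gamma_j\leq c^jx^B\leq\beta^+_j+\eps\gamma_j$ for all $j$. If
$\gamma_j=\beta^+_j-\lambda_j$ this is \eqref{Near}. If $\gamma_j=\frac12$ then
integrality gives $\beta^-_j\leq c^jx^B\leq\beta^+_j$, and \eqref{Near} holds again.

Return a point $x^B$ with least value of $f$, or report $X_\beta=\emptyset$ if there
is none. This is correct: each $x^*\in X_\beta$ lies in some listed box $B$, and for
that box \eqref{LP} is feasible with value at most $f(x^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
If $D\neq\emptyset$ let $f(x):=\max_{c\in D}cx=\sum_i\max\{d_ix_i,e_ix_i\}$, which
is separable convex, as observed in \cite{Rob}. If $D=\emptyset$ let $f:=0$. Compute
an integer $M$ of polynomial bit length with $|cx|\leq M$ for all $c\in C$ and
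$x\in P$.

For an integer $\theta$, run the algorithm of Theorem \ref{Budget} with
$\beta^-_j:=-M$ and $\beta^+_j:=\theta$ for all $j$. {\em Accept} $\theta$ if it
returns a point $x$ with $cx\leq\theta$ for all $c\in D$, and reject $\theta$
otherwise. Every $\theta\geq v$ is accepted, since then $X_\beta$ contains a robust
optimum. In particular $M$ is accepted, while $-M-1<\lambda_1$ is rejected.

Bisection, keeping a rejected lower end and an accepted upper end, finds in
$O(\log(M+2))$ runs an accepted $\theta$ for which $\theta-1$ is rejected. Then
$\theta-1<v$, so $\theta\leq v$. The point returned for $\theta$ satisfies
$cx\leq v$ for all $c\in D$, and
$c^jx\leq\theta+\eps(\theta-\lambda_j)\leq v+\eps(v-\lambda_j)$ for all $j$.
\end{proof}

The exponent in Lemma \ref{Cover} has the right order. Let $G$ consist of the unit
vectors, and take the box $\{0,1\}^n$, $z=0$, all $w_i=1/q$, and $\delta=1/(q+1)$.
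Then (a) allows only single points, so $\binom nq$ boxes are needed. A fully
polynomial scheme would thus need another method, and we leave its existence open.
We also do not address approximating $\max_C\min_X$ over a box when the variables
take both signs.

\section{Applications}

We start with the two problems treated in \cite{Rob}. In the {\em multicommodity
flow problem}, $r$ commodities are shipped from $m$ suppliers to $n$ consumers. The
feasible flows are the $x=(x^h_{i,j})\in\Z_+^{r\times m\times n}$ with prescribed
supplies $\sum_jx^h_{i,j}$ and demands $\sum_ix^h_{i,j}$, and with upper bounds on the
loads $\sum_hx^h_{i,j}$. In the {\em three-dimensional transportation problem} all
three families of sums are prescribed. For $\min_X\max_C$, the results of \cite{Rob}
cover a box of costs. We can now add a list.

\begin{corollary}\label{Flows}
Fix $r,m,k$. For both problems, $\min_X\max_C$ has a PTAS when $C$ is a list of $k$
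nonnegative costs, or the union of such a list and a box.
\end{corollary}

\begin{proof}
As shown in \cite[Section 3]{Rob}, after adding slack variables of cost zero in the
case of flows, the feasible set has the form $X$ with lower bounds $0$ and with $A$
the $n$-fold product of a fixed bimatrix. Its Graver basis can then be computed in
polynomial time \cite{DHOW}, \cite[Theorem 4.4]{Onn}. Since all $\lambda_j\geq0$,
Theorem \ref{Main} applies.
\end{proof}

By \cite{DO}, every bounded integer program in nonnegative variables can be rewritten
in polynomial time as a $3\times m\times n$ transportation problem, with the original
variables among the entries. Nonnegative costs remain nonnegative. So Corollary
\ref{Flows} gives a PTAS at each fixed level $m$ of the parametrization of robust
integer programs proposed in \cite{Rob}.

We return to an arbitrary matrix with given Graver basis. The next statement
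approximates every attainable vector $(c^1x,\dots,c^kx)$ from both sides. It therefore
covers profits as well as costs.

\begin{corollary}\label{Profit}
Fix $k$ and $0<\eps\leq1$, let $f$ be separable convex, and suppose all
$\lambda_j\geq0$. In polynomial time one can find $Z\subseteq X$ such that for every
$x^*\in X$ some $x\in Z$ satisfies
$$f(x)\leq f(x^*),\qquad|c^jx-c^jx^*|\leq\eps\,c^jx^*\quad(j=1,\dots,k)\ .$$
In particular, the robust profit problem $\max_{x\in X}\min_jc^jx$ has a PTAS.
\end{corollary}

\begin{proof}
Let $\eps':=\eps/3$ and let $M$ bound all $c^jx$ on $X$. Cover $\{0,\dots,M\}$ by
$O(\log(M+2)/\eps)$ consecutive integer intervals of the form
$[\beta,\lfloor(1+\eps')\beta\rfloor]$. Apply Theorem \ref{Budget} with accuracy
$\eps'$ to every $k$-tuple of these intervals, and let $Z$ consist of the points
returned. For the tuple containing $(c^jx^*)_j$, the point $x$ has $f(x)\leq f(x^*)$ and
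$$|c^jx-c^jx^*|\ \leq\ \beta^+_j-\beta^-_j+\eps'\beta^+_j\ \leq\ 3\eps'\beta^-_j
\ \leq\ \eps\,c^jx^*\ .$$
For the profit problem, return the best point of $Z$.
\end{proof}

The {\em maximum regret} of $x\in X$ is $\max_j(c^jx-\min_{x'\in X}c^jx')$. In the next
statement the costs may have arbitrary signs.

\begin{corollary}
For fixed $k$ and given $\G(A)$, minimizing the maximum regret has a PTAS whenever
$\min_Xc^jx=\lambda_j$ for all $j$, in particular when $A$ is totally unimodular.
\end{corollary}

\begin{proof}
Bisect as in the proof of Theorem \ref{Main}, with $f:=0$,
$\beta^+_j:=\lambda_j+\theta$ and $-1\leq\theta\leq2M$. The final $\theta$ is at most
the optimal regret, and by \eqref{Near} its point has regret at most $(1+\eps)\theta$.
\end{proof}

Finally, Lemma \ref{Cover} does not require $G$ to be a Graver basis. It also applies to
the $0/1$ families with known edge directions studied by Onn and Rothblum \cite{OR}.
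These include matroid bases, for which a scheme is given in \cite{GRSZ}.

\begin{corollary}
Let $\emptyset\neq S\subseteq\{0,1\}^n$ be given by a linear optimization oracle,
together with a list $E\subset\Z^n$ containing a nonzero vector parallel to each edge of
${\rm conv}(S)$. For fixed $k$ and $c^1,\dots,c^k\in\Z^n_+$, the problem
$\min_{x\in S}\max_jc^jx$ has a PTAS.
\end{corollary}

\begin{proof}
Minimizing $\sum_jc^jx$ settles the case of optimal value $0$. By bisection it then
suffices, for an integer $\theta\geq1$, either to find $x\in S$ with all
$c^jx\leq(1+\eps)\theta$, or to conclude that no $x\in S$ has all $c^jx\leq\theta$.
Apply Lemma \ref{Cover} to the sign vectors of the members of $E$, with the box
$\{0,1\}^n$, $z:=0$, $w:=\sum_jc^j/(k\theta)$ and $\delta:=\eps/k^2$. The listed boxes
cover all $x\in S$ with all $c^jx\leq\theta$.

For a listed $B$, the polytope $K:={\rm conv}(S\cap B)$ is a face of ${\rm conv}(S)$,
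and the oracle optimizes over it by using large penalties. The difference of two adjacent
vertices of $K$ is, up to sign, one of the sign vectors, and it fits in $B$. So each
$c^j$ changes by at most $k\theta\delta=\eps\theta/k$ along an edge of $K$.

By the equivalence of optimization and separation \cite[6.4.9 and 6.5.11]{GLS}, we can
find a vertex $\bar x$ of $\{x\in K:c^jx\leq\theta\text{ for all }j\}$ if this set is
nonempty, and write $\bar x$ as a convex combination of vertices of $K$ with positive
coefficients. These vertices lie in the smallest face of $K$ containing $\bar x$, which
has dimension at most $k$. The diameter of a $0/1$ polytope is at most its dimension
\cite{Nad}. So each of these vertices $x$ satisfies
$c^jx\leq c^j\bar x+\eps\theta\leq(1+\eps)\theta$ for all $j$. If the set is empty for
every listed $B$, then no $x\in S$ has all $c^jx\leq\theta$.
\end{proof}

\end{document}
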